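# The 4/3 Law: On the Price of Committing to an LLM Ensemble under a Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification query can be answered by several large language models (LLMs) whose responses are then aggregated. ThriftLLM does this under a hard per-query budget. It fixes an affordable ensemble before seeing any response, and uses the responses only to stop early. We ask how much accuracy this commitment can cost, compared with a policy that picks each model after reading the earlier responses.

We answer this in ThriftLLM's own model of $K$ classes and independent, symmetric errors. Suppose the best fixed ensemble has error $\delta$. For $K\le 6$, every adaptive policy has error at least $\delta^{4/3+o(1)}$, and a pool of five models attains the exponent $4/3$. The worst-case exponent depends on the number of classes. It is at most $1.35$ for $K\le 80$, and it equals $3/2-\Theta(\ln\ln K/\ln K)$ as $K$ grows. The proof reduces adaptive selection to a variant of online bin stretching. It also gives a polynomial-time algorithm that finds a fixed ensemble with these guarantees.

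## 1 Introduction

LLM services differ widely in price and accuracy, and several cheap models can together outperform an expensive one. Huang et al. [1] formalize this trade-off as Optimal Ensemble Selection: choose an affordable set of models whose maximum-likelihood vote is most often correct. Their algorithm, ThriftLLM, enforces the budget on every query. Its adaptive stage skips calls that cannot change the vote, which saves money but leaves the prediction unchanged.

This leaves a natural question: *with the same hard budget, how much smaller can the error be if the responses also decide which models are called?*

Existing theory suggests that the gain is negligible. For two hypotheses and a fixed menu of repeatable experiments, adaptivity does not improve the error exponent as the number of samples grows [2]. An LLM pool, however, is not such a menu. Each model answers once, and one model may carry a constant fraction of all the affordable evidence. For general pools, the classical Bhattacharyya inequalities [3] show only that adaptivity can at most square the error, up to a factor depending on $K$. We know of no earlier work that identifies the right power.

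Our contributions are as follows.

- We construct a five-model pool on which adaptivity reduces the error from $\delta$ to $O(\delta^{4/3})$. With many classes, a second construction approaches $\delta^{3/2}$ (Section 4.1).
- We prove that $4/3$ is optimal for $K\le 6$. We also prove that the optimal exponent tends to $3/2$, and determine the order of convergence (Sections 4.2 and 4.3).
- We give a deterministic polynomial-time selection algorithm with a guarantee against the best adaptive policy. For $K\le 6$, no method that fixes its ensemble in advance has a better worst-case exponent (Section 4.3).

Most proofs are in Appendix A.

## 2 Preliminaries

The true class $Y$ is uniform on $\{1,\dots,K\}$, where $K\ge2$. There are $L$ models, and model $i$ has a cost $b_i\in(0,B]$ and a success probability $p_i\in(1/K,1)$. It returns $Y$ with probability $p_i$ and each other class with probability $q_i=(1-p_i)/(K-1)$. Responses are independent given $Y$.

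A set $\mathcal S$ of models is *feasible* if its total cost is at most $B$. Let $\mathrm{err}(\mathcal S)$ be the error of the maximum-likelihood rule on $\mathcal S$. This rule is optimal, so adding models never increases $\mathrm{err}$. The correctness probability of [1], with exact maximum-likelihood aggregation, is $1-\mathrm{err}(\mathcal S)$.

**Definition 1 (Fixed and Adaptive Error).** A *policy* calls distinct models one at a time, choosing each from the responses so far, and then outputs a class. The set it calls must be feasible on every run. Let $\delta_{\rm ad}$ be the least error of a policy, and let $\delta_{\rm fix}$ be the least $\mathrm{err}(\mathcal S)$ over feasible sets.

A randomized policy is a mixture of deterministic ones, so we consider only the latter. ThriftLLM reads part of a fixed feasible set, so its error is at least $\delta_{\rm fix}$.

**Definition 2 (Adaptivity Exponent).**
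$$\alpha_K=\lim_{\eta\to0}\ \sup\left\{\frac{\ln\delta_{\rm ad}}{\ln\delta_{\rm fix}}:\ \text{instances with $K$ classes and }\delta_{\rm fix}\le\eta\right\}.$$

An *observation* $\phi$ is the full record of calls and responses, and $P_y(\phi)$ is its probability given $Y=y$.

**Fact 1.** (a) Every policy has error at least $\frac1K\sum_\phi\min\{P_1(\phi),P_2(\phi)\}$.

(b) Let $\mathcal A$ be a set of observations of a fixed ensemble that is invariant under permuting the classes. The probability that $\phi\in\mathcal A$ and maximum likelihood errs is at most $(K-1)\sum_{\phi\in\mathcal A}\min\{P_1(\phi),P_2(\phi)\}$.

Part (a) holds because each output differs from class 1 or from class 2. Part (b) is a union bound over the wrong classes.

## 3 The Information in a Response

For a model with parameters $p,q$, define
$$x=\tfrac12\ln\frac pq,\qquad I=-\ln\big(2\sqrt{pq}+(K-2)q\big),\qquad d=\tfrac{K-2}{2}e^{-x}.$$
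Thus $I$ is the Bhattacharyya distance between its response distributions under two different classes. Write $I(\mathcal S)=\sum_{i\in\mathcal S}I_i$ and
$$m=\max\Big\{1,\ \max_i 2x_i,\ \max_{\mathcal S\text{ feasible}}I(\mathcal S)\Big\}.$$

**Lemma 1.** *We have $\mathrm{err}(\{i\})\le Ke^{-2x_i}$ and $\mathrm{err}(\mathcal S)\le Ke^{-I(\mathcal S)}$. Hence $\delta_{\rm fix}\le Ke^{-m}$.*

*Proof.* A single model errs with probability $(K-1)q_i\le Kq_i/p_i$. For a set, apply Fact 1(b) with $\min\{P_1,P_2\}\le\sqrt{P_1P_2}$. If $m=1$, use $\delta_{\rm fix}\le1-1/K\le K/e$. ∎

Let $Q$ be the distribution of one response that is proportional to $\sqrt{P_1P_2}$. Then
$$Q(1)=Q(2)=\frac1{2(1+d)}\ge\frac1K.$$
Let $Z$ equal $x$ on response 1, $-x$ on response 2, and $0$ otherwise, so that $2Z$ is the log-likelihood ratio. Its cumulant function is
$$\Lambda(\theta)=\ln\mathbb E_Qe^{\theta Z}=\ln\frac{d+\cosh\theta x}{d+1},\qquad \Lambda(1)=I .$$

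**Lemma 2.** *Every model satisfies:*

*(a) $I\le x\le I+\ln K$ and $x^2\le 2KI+4I^2$.*

*(b) $\Lambda(\theta)\ge\theta^rI$ for $\theta\in[0,1]$, with $r=2$ if $K\le6$, with $r=3$ if $K\le80$, and with $r=3+\ln K$ for every $K$.*

Part (b) is where the number of classes affects the exponent. With many classes, a weak model rarely names one particular wrong class. It is then harder for chance to move the combined vote of many weak models.

## 4 The Gain from Adaptive Selection

### 4.1 Pools on Which Adaptivity Helps

For small $\varepsilon>0$, say that a model has *order* $j$ if $q/p=\varepsilon^j$. Constants in this subsection may depend on $K$. Take $B=8$ and the following pool.

| Model | $A_1$ | $A_2$ | $M_1$ | $M_2$ | $G$ |
|---|---|---|---|---|---|
| Order | 1 | 1 | 2 | 2 | 3 |
| Cost | 1 | 1 | 3 | 3 | 6 |

Our policy first calls $A_1$ and $A_2$. If they disagree, it calls $G$ and returns its response. If they agree on $y$, it calls $M_1$ and $M_2$. It returns their common response if they agree, and $y$ otherwise.

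**Proposition 1.** *For this pool, $\delta_{\rm fix}=\Theta(\varepsilon^3)$ and $\delta_{\rm ad}=O(\varepsilon^4)$. Hence $\alpha_K\ge4/3$ for every $K$.*

When the cheap models disagree, one mistake has already occurred, and an error by $G$ would be a second. When they agree, they make a reliable tie-breaker for $M_1$ and $M_2$.

With many classes, a crowd of weak models can replace $M_1$ and $M_2$, and the gain is larger.

**Proposition 2.** *Let $K\ge4$ and $k=\ln(K-1)$. Then*
$$\alpha_K\ge\frac32-\frac{2\ln k+3}{2k}.$$
*In particular, $\alpha_K>4/3$ when $k\ge30$.*

### 4.2 A Balancing Game

To bound the error of a policy from below, we must exhibit reasonably likely observations that leave classes 1 and 2 nearly tied. We have to choose the responses online, because the next model depends on them. A strong model contributes a large indivisible step to the log-likelihood ratio. A weak model can be steered gradually, at a price in relative entropy.

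Fix $r\ge2$. For $s,R\ge0$ define
$$H(s,R)=\max_{0\le\theta\le1}(\theta s-\theta^rR),\qquad h(u)=H(u,1).$$

**Definition 3 (Balancing Game).** An adversary presents finitely many items, one at a time. Their sizes $z_t\in(0,1/2]$ sum to at most 1, and each is marked *rigid* or *fluid*. The player must immediately give each item a slope $u_t$. A rigid item requires $u_t=\pm1$, while a fluid item allows any real slope. The player's *loss* is
$$\sum_t z_t+\Big|\sum_t u_tz_t\Big|+\sum_{t\text{ fluid}}z_t\,h(|u_t|).$$

With only rigid items, the loss is twice the larger load of two bins, as in two-bin stretching [4, 5]. Fluid items change the problem, because moving them is no longer free.

**Lemma 3.** *Let $\nu\ge1$ and $0<c\le v<1$, and put $\gamma=(1-v+c)/2$. Suppose that*
$$h(\nu)\le1,\qquad h(v)\le c,\qquad 1-\gamma\le\nu\gamma,\qquad 2v\le\nu(1-v).$$
*Then the player has a deterministic strategy whose loss is always at most $1+\gamma$.*

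The strategy first builds an imbalance on purpose, so that a large item can later cancel it. It then moves toward balance for the rest of the game.

**Lemma 4.** *Suppose Lemma 2(b) holds with exponent $r$, and a deterministic strategy guarantees loss at most $1+\gamma$ in the game with that $r$. Then*
$$\ln\frac1{\delta_{\rm ad}}\le(1+\gamma)m+C_Km^{2/3},\qquad C_K=3\ln K+\sqrt{2K+4}.$$

### 4.3 The Exponent and a Selection Algorithm

Set $\gamma_K=1/3$ for $K\le6$ and $\gamma_K=7/20$ for $7\le K\le80$. For $K>80$, set $\gamma_K=3/(4+2r^{1/r})$ with $r=3+\ln K$.

**Theorem 1.** *Every instance satisfies*
$$\ln\frac1{\delta_{\rm ad}}\le(1+\gamma_K)\ln\frac K{\delta_{\rm fix}}+C_K\Big(\ln\frac K{\delta_{\rm fix}}\Big)^{2/3}.$$
*Consequently:*

1. *$\alpha_K=4/3$ for $2\le K\le6$.*
2. *$4/3\le\alpha_K\le1.35$ for $K\le80$.*
3. *$\alpha_K<3/2$ for every $K$, and $3/2-\alpha_K=\Theta(\ln\ln K/\ln K)$ as $K\to\infty$.*

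Nine of the ten tasks in [1] have 2 or 4 classes, and the tenth has 77. The inequality is uniform in the number of models, their accuracies and their prices. Its proof does not use additivity of costs, so it holds for any downward-closed family of feasible sets that contains the singletons.

The proof compares a policy with only two ensembles: the most accurate single model, and a feasible set maximizing $I(\mathcal S)$. Our algorithm finds the second by knapsack dynamic programming and returns the candidate with the better bound in Lemma 1.

**Theorem 2.** *Fix $K$. On rational inputs, a deterministic polynomial-time algorithm finds a feasible set $\widehat{\mathcal S}$ with*
$$\mathrm{err}(\widehat{\mathcal S})\le\delta_{\rm ad}^{\,1/(1+\gamma_K)-o(1)},$$
*where $o(1)\to0$ uniformly as $\delta_{\rm ad}\to0$. For $K\le6$ the exponent is $3/4$, and no algorithm returning a fixed ensemble can guarantee a larger one.*

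A gain in the exponent requires an individually strong model. If $\max_iI_i=o(m)$, then $\ln\delta_{\rm ad}/\ln\delta_{\rm fix}\to1$, as noted after the proof of Lemma 4.

## 5 Related Work

**Ensemble Selection.** The model is that of Huang et al. [1], and it is closely related to jury selection in crowdsourcing [6]. Comparing the best single model with the maximizer of a surrogate is also the design of [1], which uses a different surrogate. Dean et al. [7] use a Chernoff surrogate to plan repeated non-adaptive calls, and show that it is asymptotically cost-optimal for a fixed collection of models. These works take the best fixed design as their benchmark.

**Adaptive Testing.** Hayashi [2] shows that adaptivity does not improve the Chernoff exponent for discriminating two fixed classical channels. Naghshvar and Javidi [8] separate the gains from sequential stopping and adaptive selection. Li et al. [9] compare sequential and static LLM querying with repeatable, asymmetric models and an expected-cost objective. In our setting the models are symmetric and answer once, and the budget binds on every run.

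**Error Bounds for Votes.** Gao et al. [10], Manino et al. [11], and Kontorovich and Avital [12] bound the error of a fixed weighted vote. We take from this line of work the change of measure to $Q$, followed by Jensen's inequality as in [12]. Our addition is to steer the responses by a strategy for the balancing game.

**Bin Stretching.** The ratio $4/3$ for semi-online scheduling on two machines is due to Kellerer et al. [4], and Azar and Regev [5] introduced bin stretching. The orders $(1,1,3)$ and $(1,1,2,2)$ in Proposition 1 are the classical lower-bound sequences for two bins. Lemma 3 extends the two-bin strategy to fluid items.

## 6 Numerical Example

We report no experiments, but the separation can be computed exactly. Take $K=2$ and $\varepsilon=1/9$ in Section 4.1, so the three accuracies are $9/10$, $81/82$ and $729/730$.

| Method (cost 8) | Error |
|---|---|
| Fixed $\{A_1,A_2,M_1,M_2\}$ | $17.2/82^2\approx0.256\%$ |
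| Fixed $\{A_1,A_2,G\}$, the best fixed set | $1/730\approx0.137\%$ |
| Policy of Section 4.1 | $0.18/730+2.44/82^2\approx0.061\%$ |

## 7 Conclusion

Under a hard budget and with at most six classes, the worst-case factor by which adaptive selection increases the log-error exponent is exactly $4/3$. This factor tends to $3/2$ as the number of classes grows. We have not determined $\alpha_K$ exactly for $K\ge7$, nor the first $K$ at which it exceeds $4/3$. Our upper bounds also rely on the independence and symmetry assumptions of [1].

## A Appendix: Proofs

**Proof of Lemma 2.** Put
$$w=w(y)=\frac{\cosh y-1}{d+1},\qquad f(y)=\ln(1+w),$$
so that $\Lambda(\theta)=f(\theta x)$. Note that $d+1\le K/2$.

(a) Since $Z\le x$ and $Q(1)\ge1/K$, we have $x-\ln K\le\Lambda(1)\le x$. If $x\ge2\ln K$, this gives $x\le2I$. Otherwise $x^2/K\le4\ln^2K/K<5/2$. We have $w(x)\ge x^2/K$, and $\ln(1+t)\ge t/2$ on $[0,5/2]$. Hence $I\ge x^2/(2K)$.

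(b) It suffices to show $yf'(y)\le rf(y)$ on $(0,x]$, since $f(y)/y^r$ is then non-increasing. We use
$$yf'(y)=y\coth(y/2)\,\frac w{1+w},\qquad \frac w{1+w}\le\min\{1,f(y)\}.\tag{1}$$

*Case $K\le6$.* Here $d\le2$. With $t=\cosh y\ge1$, we have $f''=(1+dt)/(d+t)^2$. Its derivative in $t$ has the sign of
$$d^2-dt-2\le(d-2)(d+1)\le0.$$
So $f'$ is concave on $[0,\infty)$ with $f'(0)=0$, which gives $f(y)\ge yf'(y)/2$.

*Case $K\le80$.* Let $y_0=\ln13$. The function $y\coth(y/2)$ is increasing and equals $\frac76\ln13<3$ at $y_0$. So (1) handles $y\le y_0$. If $y_0<y\le x$, then $d\le3$, and
$$f(y_0)\ge\ln\frac{3+85/13}{4}=\ln\frac{31}{13}\ge\frac{y_0}3,$$
because $31^3>13^4$. As $f$ is convex with $f(0)=0$ and $f'\le1$, we get $f(y)\ge y/3\ge yf'(y)/3$.

*General $K$.* We have $y\coth(y/2)\le2+y$ and $e^y\le2\cosh y\le K(1+w)$. By (1),
$$yf'\le(2+\ln K+f)\frac w{1+w}\le(3+\ln K)f.\qquad∎$$

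**Proof of Proposition 1.** The policy always spends 8. It errs only if one of the following occurs:

- some $A_i$ and $G$ are wrong;
- both $M_i$ are wrong;
- both $A_i$ and some $M_i$ are wrong.

Each event has probability $O(\varepsilon^4)$.

Every feasible set lies in $\{A_1,A_2,G\}$ or in $\{A_1,A_2,M_1,M_2\}$. For the first set consider the observation $(1,1,2)$, and for the second $(1,2,1,2)$. Each has $\min\{P_1,P_2\}=\Omega(\varepsilon^3)$. By Fact 1(a), $\delta_{\rm fix}=\Omega(\varepsilon^3)$. The set $\{G\}$ has error $O(\varepsilon^3)$. ∎

**Proof of Proposition 2.** Let $n\ge4$, $\varepsilon=2^{-n}$ and $B=n+4$. The pool consists of:

- $A_1,A_2$, each of order 1 and cost 2;
- $G$, of order 2 and cost $n$;
- $n$ weak models, each with $p=1/2$ and cost 1.

*Fixed ensembles.* A feasible set without $G$ lies in the set of all the other models. For that set, consider the event that $(A_1,A_2)$ respond $(1,2)$ and no weak model responds 1.

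A feasible set with $G$ lies in a set consisting of $A_1,A_2,G$ and four weak models. For that set, consider the event that $(A_1,A_2,G)$ respond $(1,1,2)$ and none of the four responds 1.

Both events have $P_1$-probability $\Omega(\varepsilon^2)$, and $P_2\ge P_1$ on each of their observations. Fact 1(a), together with the feasible set $\{G\}$, gives $\delta_{\rm fix}=\Theta(\varepsilon^2)$.

*A policy.* Call $A_1,A_2$. If they disagree, return the response of $G$. This branch contributes error $O(\varepsilon^3)$. If they agree, call all the weak models and use maximum likelihood.

We bound the second branch by Fact 1(b). Let $\tau=(\ln k)/k\in[0,1/2]$. If the common response is not 2, use $\min\{P_1,P_2\}\le P_1^\tau P_2^{1-\tau}$. If it is 2, exchange the roles of the two classes. For each common response, the pair $A_1,A_2$ contributes a factor of at most $\varepsilon^{2(1-\tau)}$. Summed over its responses, each weak model contributes
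$$p^\tau q^{1-\tau}+p^{1-\tau}q^\tau+(K-2)q\le(K-1)^{-\tau}+\tfrac12=\tfrac12\big(1+\tfrac2k\big).$$
The $n$-th power of this is at most $\varepsilon e^{2n/k}\le\varepsilon^{1-3/k}$. Hence $\delta_{\rm ad}=O(\varepsilon^{3-2\tau-3/k})$. Now let $n\to\infty$. ∎

**Proof of Lemma 3.** The function $H$ is a maximum of linear functions. It is therefore convex and positively homogeneous. It is non-decreasing in $s$ and non-increasing in $R$, and $\max\{0,s-R\}\le H\le s$. Since $\theta^r\le\theta$,
$$H(s-z,R-z)\le H(s,R)\qquad(0\le z\le\min\{s,R\}).\tag{2}$$
The hypothesis $h(\nu)\le1$ gives $H(s,R)\le R$ whenever $s\le\nu R$. In particular,
$$H(1-\gamma,\gamma)\le\gamma,\qquad H\big(v,\tfrac{1-v}2\big)\le\tfrac{1-v}2.\tag{3}$$

The *state* consists of the imbalance $s=|\sum u_tz_t|$, the remaining size $R=1-\sum z_t$, and a charge $\kappa$. The charge will always be at least the price $\sum z_th(|u_t|)$ paid so far for fluid items. The current loss is then at most $1+\kappa+s-R$. So it suffices to maintain $\kappa+H(s,R)\le\gamma$. Call a state *safe* if
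$$\kappa+\max\{R-s,\ H(s,R)\}\le\gamma .$$

*Step 1: a safe state can be kept safe.* Let the next item have size $z\le R$. We direct its slope against the sign of the current sum, with either direction if the sum is zero.

If the item is fluid, use a slope of magnitude $s/R$. This multiplies $(s,R)$ by $1-z/R$, so the maximum drops by the fraction $z/R$ of its value. The price is $zh(s/R)=(z/R)H(s,R)$, which is at most this drop.

If the item is rigid and $z\le s$, the new pair is $(s-z,R-z)$. Then $R-s$ is unchanged, and (2) applies.

If the item is rigid and $z>s$, the new pair is $(s',R')=(z-s,R-z)$. Then $R'-s'\le R-s$ and $H(s',R')\le z-s\le R-s$.

*Step 2: the opening.* The player starts by giving slope $+1$ to rigid items and slope $v$ to fluid items. Fluid items are charged $c\ge h(v)$ per unit of size. If $a$ and $g$ are the rigid and fluid totals so far, then
$$s=a+vg,\qquad R=1-a-g,\qquad\kappa=cg.$$
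Define $\bar s(g)=(1-\gamma)(\frac12-g)+vg$. Since $1+v-c=2(1-\gamma)$,
$$\kappa+R-s=\gamma+2\big(\bar s(g)-s\big).\tag{4}$$
The opening continues only while $s<\bar s(g)$. Equivalently $a<(1-\gamma)(\frac12-g)$, which implies $g<1/2$. This condition holds initially.

We claim that if $s\le\bar s(g)$ and $0\le z\le\bar s(g)$, then
$$\kappa+H(s+z,R-z)\le\gamma.\tag{5}$$
The left side is non-decreasing in $a$ and $z$, so take $a=(1-\gamma)(\frac12-g)$ and $z=\bar s(g)$. It is then a convex function of $g\in[0,\frac12]$. Its endpoint values are $H(1-\gamma,\gamma)$ and $\frac c2+H(v,\frac{1-v}2)$. Both are at most $\gamma$ by (3), which proves the claim.

Taking $z=0$ in (5) shows that the loss is at most $1+\gamma$ throughout the opening.

*Step 3: leaving the opening.* Let an item of size $z$ arrive during the opening.

(i) *The item is fluid.* Process it continuously at slope $v$. If $s=\bar s(g)$ is reached, the state at that moment is safe by (4) and (5). Process the rest of the item as in Step 1. The player announces the size-weighted average of the slopes used. This gives the same sum, and its price is no larger because $u\mapsto h(|u|)$ is convex.

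(ii) *The item is rigid and $z\le\bar s(g)$.* Use slope $+1$. Either the opening continues, or $s+z\ge\bar s(g)$ and the new state is safe by (4) and (5).

(iii) *The item is rigid and $z>\bar s(g)$.* Use slope $-1$ instead. The new pair is $(s',R')=(z-s,R-z)$, and (4) gives
$$\kappa+R'-s'=\gamma+2(\bar s(g)-z)<\gamma.$$
By (2), and then by $z\le1/2$,
$$\kappa+H(s',R')\le cg+H(z-vg,\,1-g-z)\le cg+H\big(\tfrac12-vg,\ \tfrac12-g\big).$$
The last expression is convex in $g\in[0,\frac12]$. At $g=\frac12$ it equals $\gamma$. At $g=0$ it equals $H(\frac12,\frac12)$, which is at most $H(1-\gamma,\gamma)\le\gamma$ because $\gamma\le\frac12$. So the new state is safe.

The game therefore either ends during the opening or reaches a safe state, after which Step 1 applies. ∎

**Proof of Lemma 4.** *Step 1: steering one response.* We show that for each model and each real $u$, some response distribution $N$ satisfies
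$$D(N\|Q)+|\mathbb E_NZ-uI|\le I\,h(|u|),\tag{6}$$
where $D$ is relative entropy.

By symmetry, assume $u\ge0$. Let $\theta$ maximize $\theta uI-\Lambda(\theta)$ on $[0,1]$, and let $N=Qe^{\theta Z-\Lambda(\theta)}$. Then $\mathbb E_NZ=\Lambda'(\theta)$ and $D(N\|Q)=\theta\Lambda'(\theta)-\Lambda(\theta)$.

Since $\Lambda'(0)=0$, either $\Lambda'(\theta)=uI$, or $\theta=1$ and $\Lambda'(1)\le uI$. In both cases the left side of (6) equals $\theta uI-\Lambda(\theta)$. By Lemma 2(b), this is at most $I(\theta u-\theta^r)\le Ih(u)$.

*Step 2: change of measure.* Fix an optimal policy, and index its calls by $t$. Let $\mathbf Q$ be the law of its observation when each called model responds according to its own $Q$. For every observation,
$$\min\{P_1,P_2\}=\sqrt{P_1P_2}\;e^{-|\sum_tZ_t|}=\mathbf Q\cdot e^{-\sum_tI_t-|\sum_tZ_t|}.$$
For any law $\mathbf N$ on observations, Fact 1(a) and Jensen's inequality give
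$$\ln\frac1{K\delta_{\rm ad}}\le D(\mathbf N\|\mathbf Q)+\mathbb E_{\mathbf N}\Big[\sum_tI_t+\Big|\sum_tZ_t\Big|\Big].\tag{7}$$

*Step 3: playing the game.* We construct $\mathbf N$ one call at a time. At call $t$, present to the player an item of size $I_t/m$, marked rigid exactly when $I_t>m^{1/3}$. These are legal moves, because $I_t\le x_t\le m/2$ and $\sum_tI_t\le m$ on every run. Let $u_t$ be the player's slope.

For a fluid item, draw the response from the distribution in (6). For a rigid item, respond 1 if $u_t=1$ and 2 if $u_t=-1$.

Let $D_t$ be the conditional relative entropy of this response, and let $\mu_t$ be the conditional mean of $Z_t$. For a rigid item, $Q(1)\ge1/K$ and Lemma 2(a) give
$$D_t+|\mu_t-u_tI_t|\le2\ln K.$$
There are at most $m^{2/3}$ rigid items. Also $D(\mathbf N\|\mathbf Q)=\mathbb E_{\mathbf N}\sum_tD_t$ by the chain rule, and
$$\Big|\sum_tZ_t\Big|\le\Big|\sum_tu_tI_t\Big|+\sum_t|\mu_t-u_tI_t|+\Big|\sum_t(Z_t-\mu_t)\Big|.$$
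Hence the right side of (7) is at most
$$m\,\mathbb E_{\mathbf N}[\text{loss}]+2m^{2/3}\ln K+\mathbb E_{\mathbf N}\Big|\sum_t(Z_t-\mu_t)\Big|.$$

The loss is at most $1+\gamma$ on every run. The terms $Z_t-\mu_t$, taken to be zero after the policy stops, are martingale differences. They vanish for rigid items. By Lemma 2(a), the second moment of their sum is at most
$$\mathbb E_{\mathbf N}\sum_{t\text{ fluid}}x_t^2\le(2K+4m^{1/3})m\le(2K+4)m^{4/3}.$$
The Cauchy–Schwarz inequality and $m\ge1$ complete the proof. ∎

Taking $\mathbf N=\mathbf Q$ in (7) instead gives
$$\ln\frac1{K\delta_{\rm ad}}\le m+\sqrt{(2K+4\max_iI_i)\,m}.$$
With Lemma 1, this proves the last statement of Section 4.3, for fixed $K$ and $m\to\infty$.

**Proof of Theorem 1.** Apply Lemma 3 with the following parameters.

| $r$ | $\nu$ | $v$ | $c$ | $\gamma$ |
|---|---|---|---|---|
| $2$ | $2$ | $1/2$ | $1/6$ | $1/3$ |
| $3$ | $13/7$ | $2/5$ | $1/10$ | $7/20$ |
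| $3+\ln K$ | $r^{1/r}$ | $\nu/(2+\nu)$ | $1/(2+\nu)$ | $3/(4+2\nu)$ |

The two conditions not involving $h$ follow by substitution. We check the other two.

- For $r=2$, use $h(u)\le u^2/4$.
- For $r=3$, use $h(u)^2\le4u^3/27$. This gives $h(\nu)^2\le8788/9261<1$ and $h(v)^2\le32/3375<1/100$.
- In the last row, the weighted AM–GM inequality gives $\theta\nu=(r\theta^r)^{1/r}\le\theta^r+1-1/r$. So $h(\nu)\le1$. By convexity and $h(0)=0$, we get $h(v)\le v/\nu=c$.

Lemmas 2 and 4, together with $m\le\ln(K/\delta_{\rm fix})$, now give the stated inequality. Hence $\alpha_K\le1+\gamma_K$. Statements 1 and 2 follow from Proposition 1.

For statement 3, the last row gives
$$\frac12-\gamma_K=\frac{\nu-1}{4+2\nu}>0,\qquad \frac{\nu-1}{4+2\nu}\sim\frac{\ln\ln K}{6\ln K}.$$
Proposition 2 gives the matching bound $3/2-\alpha_K\le(1+o(1))\ln\ln K/\ln K$. ∎

**Proof of Theorem 2.** Compute nonnegative integers $J_i$ with $LI_i-2\le J_i\le LI_i$. Each $I_i\le x_i$ is at most linear in the input length. Dynamic programming over the total value therefore maximizes $\sum_{i\in\mathcal S}J_i$ over feasible sets in polynomial time. The resulting set has $I(\mathcal S)$ within 2 of the maximum.

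Compare $I(\mathcal S)$ with $\max_i2x_i$ to additive accuracy 1, and return the corresponding candidate. Lemma 1 gives $\mathrm{err}(\widehat{\mathcal S})\le Ke^{3-m}$. Lemma 4 gives
$$m\ge\frac{1-o(1)}{1+\gamma_K}\,\ln\frac1{\delta_{\rm ad}},$$
which proves the guarantee. On the pool of Proposition 1, every feasible set has error $\Omega(\delta_{\rm ad}^{3/4})$, so the exponent $3/4$ cannot be improved. ∎
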